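# STRONG UNIFORM CONSISTENCY UP TO THE ENDPOINT FOR DENSITY ESTIMATORS FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifetimes with density $f$ are censored on the right by independent variables with an arbitrary distribution function $G$, and $T\le\infty$ is the right endpoint of the observations. Zheng (1988) estimated a density with bounded second derivative at the almost sure rate $(\log n/n)^{2/5}$, uniformly on $(-\infty,T^*]$ for fixed $T^*<T$. This paper treats the whole range $(-\infty,T)$, on which $f$ is assumed to be Hölder of a known order $\beta>0$.

For every such $f$, every $G$ and every sequence $\rho_n\downarrow0$, an explicit series decides whether some estimator has almost sure uniform error $O(\rho_n)$ throughout a neighbourhood of $f$. One estimator, depending on $\beta$ alone, is always strongly uniformly consistent on $(-\infty,T)$. It has every rate that passes the test if $f/(1-G)$ is bounded, or $f(T-)>0$, or $f$ is nonincreasing near $T$. In the other cases it loses at most a factor $\log n$ in the sample size.

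For $\beta=2$, Zheng's rate is attainable on $(-\infty,T)$ if and only if $f/(1-G)$ is bounded there. For $\beta=2$, uniform censoring and $f(T-)>0$, the exact rate is $(\log\log n/n)^{1/3}$.

## §1. Introduction

Let the lifetimes $X_i$ be i.i.d. with distribution function $F$ and density $f$. Let the censoring variables $Y_i$ be i.i.d. with distribution function $G$, independently of the lifetimes. The data are
$$Z_i=\min(X_i,Y_i),\qquad \delta_i=I_{(X_i\le Y_i)} .$$
Nothing is assumed about $G$. Put
$$S=1-F,\quad \bar G(x)=P(Y_1\ge x),\quad \bar H=S\bar G,\quad T=\sup\{x:\bar H(x)>0\},\quad \|u\|=\sup_{x<T}|u(x)| ,$$
and exclude the trivial case $F(T)=0$. With $R_n(x)=\#\{i\le n:Z_i\ge x\}$, the Kaplan–Meier estimator [2] is $\hat F_n=1-\hat S_n$, where
$$\hat S_n(x)=\prod_{i\le n:\ Z_i\le x,\ \delta_i=1}\Big(1-\frac1{R_n(Z_i)}\Big).$$
We do not force $\hat S_n$ to vanish at the last observation.

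Fix $\beta>0$, let $m=\lceil\beta\rceil$ and $\alpha=\beta-m+1$, and write
$$L(u)=\sup_{x<y<T}\frac{|u^{(m-1)}(y)-u^{(m-1)}(x)|}{(y-x)^\alpha}.$$
Throughout the paper, $\beta$ is known and $L=L(f)$ is finite but unknown.

Zheng [1] assumed that $f$, $f''$ and the density of $G$ are bounded. He proved that a difference quotient of the Kaplan–Meier estimator has error $O((\log n/n)^{2/5})$ a.s., uniformly on $(-\infty,T^*]$ for fixed $T^*<T$. On fixed intervals to the left of $T$, Diehl and Stute [3] found the exact almost sure size of the random error of kernel estimators, and Deheuvels and Einmahl [4] gave functional limit laws.

Giné and Guillou [5] let the interval grow. Under conditions on the bandwidth $a_n$ and on $\varepsilon_n\to0$, they bounded the random error by
$$O\Big(\sqrt{|\log(a_n\wedge\varepsilon_n)|/(na_n\varepsilon_n)}\Big)\quad\text{a.s.}$$
on the half line ending at distance $a_n$ before the empirical $(1-\varepsilon_n)$-quantile of the $Z_i$. These results concern particular estimators and stop short of $T$. For $\hat F_n$ itself, rates on the whole range were studied by Chen and Lo [6].

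We determine which almost sure rates are possible for the density on all of $(-\infty,T)$. Let $h_j=2^{-j}$ for $j\ge0$, and define
$$J_j(n)=\frac1{h_j}\int_{\{x<T:\ f(x)>h_j^\beta\}}\exp\Big(-\frac{n\,h_j^{2\beta+1}\,\bar G(x-h_j)}{f(x)}\Big)\,dx. \tag{1}$$
The domain of integration has measure at most $h_j^{-\beta}$. Thus $J_j(n)$ decreases to $0$ as $n\to\infty$. For fixed $n$ it increases to $\infty$ with $j$.

A *rate* is a positive nonincreasing sequence $\rho_n\to0$; its first few terms will be immaterial. Put $N(\varepsilon)=\min\{n\ge1:\rho_n\le\varepsilon\}$. Our test is
$$\sum_{j\ge0}J_j\big(N(ch_j^\beta)\big)<\infty\quad\text{for some }c>0. \tag{S}$$

In §2 we construct an estimator $\hat f_n$ that depends only on $\beta$. Theorem 1 shows that (S) implies $\|\hat f_n-f\|=O(\rho_n)$ a.s., provided that one of the following conditions holds:

- **(C1)** $\sup_{x<T}f(x)/\bar G(x)<\infty$.
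- **(C2)** For some $x_0<T$, $f(y)\le2f(x)$ whenever $x_0\le x\le y<T$.

Condition (C2) holds if $f(T-)>0$ or if $f$ is nonincreasing near $T$. Without either condition we obtain $O(\rho_{\lfloor n/\log n\rfloor})$; we do not claim that this logarithm is needed.

In §3 we prove, without (C1) or (C2), that (S) is necessary and sufficient for some estimator to have the rate $\rho_n$ on a neighbourhood of $f$. Necessity holds even when $G$ is known. In §4 we find an exact rate for every pair $(f,G)$ and compute it in examples.

Related effects are known in other models. Gaïffas [7, 8] obtained minimax rates for regression with a vanishing design density, and the exponent in our Corollary 2(a) is the one in [7]. Patschkowski and Rohde [9] showed how the accuracy of density estimation depends on the height of the density. Iterated logarithm lower bounds for parametric problems are due to Farrell [10], Kirichenko and Grünwald [11], and Duchi and Haque [12].

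Two known inequalities and one elementary fact will be used.

**Lemma 1** ([14], Appendix B). *Let $M$ be a martingale starting from $0$, with jumps bounded by $B$ and predictable variation bounded by $V$. Then for $s>0$,*
$$P\{\sup|M|\ge s\}\le2\exp\big(-s^2/(2V+2Bs/3)\big).$$

**Lemma 2** ([15], Lemma 1, after a quantile transformation). *For $b<T$,*
$$P\{R_n(x)<n\bar H(x)/2\ \text{for some }x\le b\}\le\exp(-n\bar H(b)/8).$$

**Lemma 3.** *There is $c_0=c_0(\beta)\in(0,1/8]$ with the following property. Let $u\ge0$, let $U\subset(-\infty,T)$ be a closed interval of length $2h$, and put $\bar u=\max_Uu$. If $L(u)h^\beta\le c_0\bar u$, then every subinterval $V\subset U$ of length $h/4$ contains an interval of length $c_0h$ on which $u\ge c_0\bar u$.*

*Proof.* Let $P$ be the Taylor polynomial of $u$ of degree $m-1$ at the midpoint of $U$. Then $|u-P|\le c_0\bar u$ on $U$, so $\bar u/2\le\max_U|P|\le2\bar u$. By scaling and equivalence of norms on polynomials of degree less than $m$, there is $c_1=c_1(m)\in(0,1)$ such that
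$$\sup_V|P|\ge4c_1\bar u,\qquad \max_U|P'|\le\bar u/(c_1h).$$
Take $c_0=\min(c_1^2,1/8)$. Then $|P|\ge2c_1\bar u$ on a subinterval of $V$ of length $c_0h$. On this subinterval $u=|u|\ge(2c_1-c_0)\bar u\ge c_0\bar u$. ∎

**Remark.** Taking $h=1$ shows that $\|f\|\le\max(L/c_0,c_0^{-2})$, so $f$ is automatically bounded on $(-\infty,T)$.

## §2. Strong Uniform Consistency of $\hat f_n(x)$

We first bound the error in the Kaplan–Meier mass of an interval, using the martingale representation of Gill [16].

**Lemma 4.** *Let $-\infty\le y<b<T$, $p=F(b)-F(y)$ and $\hat p=\hat F_n(b)-\hat F_n(y)$. For $t>0$,*
$$P\{|\hat p-p|>t\}\le5\exp\Big(-\frac{n\bar G(b)\,t^2}{128(p+t)}\Big).$$

*Proof.* We may assume $t<1$. Put $v=n\bar G(b)$ and $b'=\min(b,\max\{x:S(x)\ge t/4\})$. The process
$$M(x)=\#\{i\le n:Z_i\le x,\ \delta_i=1\}-\int_{-\infty}^xR_n\,dF/S$$
is a martingale with unit jumps and predictable variation $\int R_n\,dF/S$. With $w(u)=\hat S_n(u-)/R_n(u)$,
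$$\frac{\hat S_n(x)}{S(x)}=1-\int_{-\infty}^x\frac wS\,dM\qquad\text{whenever }x<T,\ R_n(x)>0. \tag{2}$$

Let $\Gamma(u)$ be the indicator of the predictable event $\{R_n(u)\ge n\bar H(u)/2,\ \hat S_n(u-)\le2S(u)\}$. For $u\le b'$ we have $\Gamma w\le4/v$ and $\Gamma w^2R_n/S\le8/v$. For a nonrandom function $\phi$ on $(-\infty,b']$, put $M^\phi(x)=\int_{-\infty}^x\phi\Gamma w\,dM$. Lemma 1 gives
$$P\Big\{\sup_{x\le b'}|M^\phi(x)|\ge s\Big\}\le2\exp\Big(-\frac{vs^2}{16\int\phi^2dF+3s\sup|\phi|}\Big). \tag{3}$$

For $\phi=1/S$, both $\int\phi^2dF$ and $\sup|\phi|$ are at most $4/t$. By Lemma 2 and (3), outside an event of probability at most $e^{-vt/32}+2e^{-vt/76}$,
$$R_n\ge n\bar H/2\quad\text{and}\quad|M^{1/S}|<1\quad\text{on }(-\infty,b'].$$
These inequalities imply $\hat S_n<2S$ on $(-\infty,b']$. Indeed, up to and including the first point where $\hat S_n\ge2S$ we would have $\Gamma=1$, and (2) would give $M^{1/S}\le-1$ at that point. Hence $\Gamma=1$ on $(-\infty,b']$.

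Let $y'=\min(y,b')$ and $p'=F(b')-F(y')$. By (2), the error in the mass of $(y',b']$ now equals $M^\phi(b')$, where
$$\phi=-p'/S\ \text{ on }(-\infty,y'],\qquad \phi=S(b')/S\ \text{ on }(y',b'].$$
Here $|\phi|\le1$ and $\int\phi^2dF\le p'^2/S(y')+p'\le2p$. By (3), $|M^\phi(b')|<t/2$ outside an event of probability at most $2\exp(-vt^2/(128p+6t))$.

If $b'<b$, the remaining part of $(y,b]$ has true and estimated masses in $[0,t/2]$, because $\hat S_n(b')\le2S(b')=t/2$. The total error is therefore at most $t$. Adding the exceptional probabilities proves the lemma. ∎

Next we estimate $L$. For $n\ge2$ let $u_n=1/\log n$, and let $\hat T_n$ be the $\lceil\sqrt n\,\rceil$-th largest of $Z_1,\dots,Z_n$. Define
$$\nabla_nW(x)=u_n^{-m}\sum_{i=0}^m(-1)^i\binom miW(x-iu_n),\qquad
\hat L_n=\sup_{x+u_n\le y<\hat T_n}\frac{|\nabla_n\hat F_n(y)-\nabla_n\hat F_n(x)|}{(y-x)^\alpha}.$$

**Lemma 5.** $\hat L_n\to L$ *a.s.*

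*Proof.* By the law of large numbers, $\hat T_n\to T$ a.s. Let $b_n=\sup\{x:\bar H(x)\ge n^{-2/3}\}\le T$. Since $P(Z_1>b_n)\le n^{-2/3}$, Chernoff's bound and the Borel–Cantelli lemma give $\hat T_n\le b_n$ for all large $n$, a.s.

Apply Lemma 4 with $y=-\infty$ and $t=n^{-1/8}$ at the $t$-, $2t$-, … quantiles of $F$ that lie below $b_n$, and, by passing to a limit, at $b_n-$. Each exceptional probability is at most $5\exp(-n^{1/12}/256)$. By monotonicity,
$$\sup_{x<b_n}|\hat F_n(x)-F(x)|\le2n^{-1/8}\quad\text{for all large }n,\ \text{a.s.}$$
So replacing $\hat F_n$ by $F$ changes $\hat L_n$ by $O(n^{-1/8}u_n^{-m-\alpha})=o(1)$. Finally,
$$\nabla_nF(x)=\int_{[0,1]^m}f^{(m-1)}\big(x-u_n(s_1+\dots+s_m)\big)\,ds,\qquad x<T.$$
Thus the quotients formed with $F$ are at most $L$, and for fixed $x<y<T$ they converge to the quotient in the definition of $L$. ∎

We now define the estimator. At *level* $j$, write $h=h_j$, and call the intervals $I_k=(kh,(k+1)h]$, $k\in\mathbb Z$, *cells*. Let $p_k$ and $\hat p_k$ be the masses of $I_k$ under $F$ and $\hat F_n$, and let $\nu_k$ be the number of uncensored observations in $I_k$.

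Given numbers $y_l$, $k-m-1\le l\le k-2$, there is exactly one polynomial $P$ of degree less than $m$ with $\int_{I_l}P=y_l$ for these $l$. This is because a polynomial with zero integral over $m$ cells has at least $m$ zeros. Scaling and comparison with the Taylor polynomial of $f$ at $x$ give a constant $K_0=K_0(\beta)$ such that
$$|P(x)-f(x)|\le K_0\big(Lh^\beta+h^{-1}\max_l|y_l-p_l|\big),\qquad x\in I_k,\ x<T. \tag{4}$$
Put $K=\max\{4096c_0^{-2},\,5(1+2^\beta)K_0\}$.

Let $n\ge2$ be a power of $2$, let $A\ge1$, and write $a=Ah^{\beta+1}$ at each level.

1. An index $k$ is a *seed* if $\nu_{k+1}\ge K\log n$.
2. An index $k$ is *kept* if there is a seed $i\le k$ such that $\hat p_l\ge Ka$ for all $i\le l<k$. Put $\tilde p_k=\hat p_k$ if $k$ is kept, and $\tilde p_k=0$ otherwise.
3. On $I_k$, let $\hat f_{n,j}$ be the above polynomial with $y_l=\tilde p_l$.

The rule in step 2 is a one-sided form of Canny's hysteresis thresholding [17]. Let $[z]_t=\max(-t,\min(z,t))$ and set
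$$\hat f_n^A=\hat f_{n,0}+\sum_{j=1}^{\log_2n}\big[\hat f_{n,j}-\hat f_{n,j-1}\big]_{K^2Ah_j^\beta}. \tag{5}$$
For arbitrary $n\ge2$, let $n'$ be the largest power of $2$ not exceeding $n$, and define
$$\hat f_n=\hat f_{n'}^{\hat A},\qquad \hat A=\lceil K(\hat L_{n'}+1)\rceil .$$
Updating only when the sample size doubles is a familiar device; see [11, 12].

For the analysis, fix $A\ge K\max(1,L)$. Call $k$ *inner* if $(k+2)h<T$. Only inner indices occur in (4). Call $k$ *heavy* if it is inner and $p_k\ge a$. Each level has finitely many heavy indices, and for these we put
$$\gamma_k=\bar G\big((k+\tfrac32)h\big)>0,\qquad \omega_k=\frac{\gamma_ka^2}{256\,p_k}\le\gamma_kp_k .$$
Lemma 3 has the following consequence.

**(∗)** If $k$ is inner and $q=\max(p_k,p_{k+1})\ge a$, then each subinterval of $[kh,(k+2)h]$ of length $h/4$ contains an interval of length $c_0h$ on which $f\ge c_0q/h>h^\beta$. In particular, the subinterval has mass at least $c_0^2q$.

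For heavy $k$, let $W_k$ be the interval that (∗) provides in the last quarter of $I_{k+1}$. For $x\in W_k$,
$$\frac{h_{j+2}^{2\beta+1}\,\bar G(x-h_{j+2})}{f(x)}\le\frac{h^{2\beta+2}\gamma_k}{c_0p_k}=\frac{256\,\omega_k}{c_0A^2}\le\frac{\omega_k}2 .$$
Suppose that (S) holds with the constant $c$, and put $N_j=N(ch_{j+2}^\beta)/2$. Integrating over the disjoint intervals $W_k$ in (1), we obtain
$$\sigma_j:=\sum_{k\text{ heavy}}e^{-N_j\omega_k}\le\frac{J_{j+2}(2N_j)}{4c_0},\qquad\text{so that}\quad\sum_j\sigma_j<\infty. \tag{6}$$

**Lemma 6.** *Suppose that (S) holds. Almost surely, for all large $n$ that are powers of $2$, the following statements hold at every level $j\le\log_2n$ with $N_j\le n$.*

(i) *$|\hat p_k-p_k|\le a$ for every heavy $k$ and for every inner $k$ that is kept.*

(ii) *Every heavy $k$ with $n\gamma_kp_k\ge K^2\log n$ is a seed.*

*Proof.* For heavy $k$, Lemma 4 gives $P\{|\hat p_k-p_k|>a\}\le5e^{-n\omega_k}$. The $i$-th power of $2$ in $[N_j,\infty)$ is at least $iN_j$. Hence the sum of these probabilities over heavy $k$ and over such $n$ is finite for every $j$, and it is at most $5\sigma_j/(1-\sigma_j)$ when $\sigma_j<1$. By (6) and the Borel–Cantelli lemma, (i) holds for heavy indices.

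Let $\ell=K\log n$ and $\mu_k=\int_{I_k}\bar G\,dF$. Then $\nu_k$ is binomial with mean $n\mu_k$, and $\sum_k\mu_k\le1$. Chernoff's bounds give
$$P\{\nu_k<\ell\}\le n^{-K/4}\quad\text{if }n\mu_k\ge2\ell,$$
$$P\{\nu_k\ge\ell\}\le(en\mu_k/\ell)^\ell\le8\mu_kn^{1-K}\quad\text{if }n\mu_k<\ell/8 .$$
The first case concerns at most $n$ indices per level. Summing over $k$, $j$ and $n$, we find that a.s., for large $n$ and at all levels $j\le\log_2n$,
$$n\mu_{k+1}\ge2\ell\ \Longrightarrow\ k\text{ is a seed}\ \Longrightarrow\ n\mu_{k+1}\ge\ell/8. \tag{7}$$
For heavy $k$, applying (∗) to the first quarter of $I_{k+1}$ gives $\mu_{k+1}\ge c_0^2\gamma_kp_k$. This proves (ii).

Now consider the inner indices with $p_k<a$ and $n\mu_{k+1}\ge\ell/8$. There are at most $n$ of them per level. By (∗), they satisfy $p_{k+1}\le a/c_0^2$, and therefore
$$n\bar G((k+1)h)\,a\ge c_0^2\,n\mu_{k+1}\ge c_0^2\ell/8\ge512\log n .$$
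Lemma 4 gives $P\{|\hat p_k-p_k|>a\}\le5n^{-2}$. This is summable over these $k$, over $j\le\log_2n$, and over powers $n$ of $2$. Together with (7), it shows that the inequality in (i) holds for all inner seeds.

Finally, let $k$ be inner and kept, with seed $i$. Suppose that $i\le l<k$ and $|\hat p_l-p_l|\le a$. Then $p_l\ge(K-1)a$, so (∗) gives $p_{l+1}\ge c_0^2(K-1)a\ge a$. Thus $l+1$ is heavy and $|\hat p_{l+1}-p_{l+1}|\le a$. Induction from $l=i$ proves (i). ∎

**Theorem 1.** *Let $L(f)<\infty$ and let $G$ be arbitrary. Then $\|\hat f_n-f\|\to0$ a.s. For every rate $\rho_n$ satisfying (S),*
$$\|\hat f_n-f\|=O\big(\rho_{\lfloor n/\log n\rfloor}\big)\quad\text{a.s.}$$
*If (C1) or (C2) also holds, then*
$$\sup_{-\infty<x<T}|\hat f_n(x)-f(x)|=O(\rho_n)\quad\text{a.s.}$$

*Proof.* Since $J_j(n)\to0$ for each $j$, a sufficiently slow rate satisfies (S). So consistency follows from the second assertion. By Lemma 5, $\hat A$ is a.s. bounded and eventually at least $K\max(1,L)$. It therefore suffices to treat $\hat f_{n'}^A$ for each fixed integer $A\ge K\max(1,L)$.

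*Step 1: choice of $c$.* Given $B\ge1$, we can decrease $c$ so that, for all large $j$,
$$nh_j^{2\beta+1}\ge B\log n\quad\text{whenever }n\ge N_j. \tag{8}$$
To see this, take an interval $W\subset(-\infty,T)$ on which $f\ge\zeta>0$. For large $j$,
$$2^j|W|\exp\big(-N_jh_j^{2\beta+1}/\zeta\big)\le J_{j+2}(2N_j)\le1 .$$
Hence $N_j$ is at least a positive multiple of $jh_j^{-2\beta-1}$. As $t/\log t$ increases for $t\ge e$, (8) holds with some positive constant in place of $B$. Replacing $c$ by $2^{-d\beta}c$ preserves (S), changes $N_j$ to $N_{j+d}$, and multiplies that constant by $2^{d(2\beta+1)}$. This proves (8).

*Step 2: accurate levels.* In this step $n$ is a large power of $2$, and we work on the event of Lemma 6. Call a level *accurate* if $|\tilde p_k-p_k|\le4Ka$ for all inner $k$. By Lemma 6(i), a level with $N_j\le n$ is accurate as soon as every inner $k$ with $p_k>4Ka$ is kept.

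By Lemma 6(ii), each fixed level is accurate for large $n$. We may therefore assume that $j$ exceeds any prescribed constant. By (8), $N_j\le n$ then implies $j\le\log_2n$.

Suppose that (C1) holds, say $f\le B_0\bar G$, and that $N_j\le n$. For heavy $k$, evaluating $f$ on $W_k$ gives $c_0p_k/h\le B_0\gamma_k$. Hence $\gamma_kp_k\ge c_0h^{2\beta+1}/B_0$. Take $B\ge K^2B_0/c_0$ in (8). Then all heavy indices are seeds, and the level is accurate.

Suppose that (C2) holds and that $N_j\le n$. Fix $x_1\in(x_0,T)$ and take $B=K^2/\bar G(x_1)$. A heavy $k$ with $(k+2)h\le x_1$ has $\gamma_kp_k\ge\bar G(x_1)h^{2\beta+1}$, so it is a seed. Now let $k$ be inner, with $(k+2)h>x_1$ and $p_k>4Ka$. Since $j$ is large, there is $i<k$ with $x_0\le ih$ and $(i+2)h\le x_1$. By (C2),
$$p_l\ge p_k/2>2Ka\qquad(i\le l\le k).$$
Thus $i$ is a seed, and $\hat p_l\ge Ka$ for all these $l$. So $k$ is kept, and the level is accurate.

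With neither condition, suppose that $N_j\log n\le n$. For large $j$ and heavy $k$, (6) gives $N_j\omega_k\ge\log(1/\sigma_j)\ge K^2$. Hence $n\gamma_kp_k\ge K^2\log n$. Again all heavy indices are seeds, and the level is accurate.

*Step 3: conclusion.* Suppose that levels $0,\dots,j$ are accurate for the sample size $n'$. By (4),
$$\|\hat f_{n',i}-f\|\le5K_0KAh_i^\beta\qquad(i\le j).$$
By the choice of $K$, the truncation in (5) is then inactive on $(-\infty,T)$ at levels $1,\dots,j$. Consequently
$$\|\hat f_{n'}^A-f\|\le5K_0KAh_j^\beta+K^2A\sum_{i>j}h_i^\beta=O(h_j^\beta).$$

Under (C1) or (C2), take the largest $j$ with $N_j\le n'$. Then $n<2n'<2N_{j+1}=N(ch_{j+3}^\beta)$, so $ch_{j+3}^\beta<\rho_n$.

In general, take the largest $j$ with $N_j\log n'\le n'$. Then $n/\log n<2N_{j+1}$, so $ch_{j+3}^\beta<\rho_{\lfloor n/\log n\rfloor}$. ∎

## §3. The Rates Attainable by Arbitrary Estimators

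The estimator identically equal to $f$ makes no error at $f$, so a lower bound must refer to a neighbourhood. Consider the functions $u$ that vanish on $[T,\infty)$, have integral $0$, and have finite norm
$$|u|_f=\inf\{t>0:|u|\le tf\}+L(u).$$
They form a Banach space, since $f$ is integrable and bounded on $(-\infty,T)$ and the Hölder space is complete. For $0<\eta\le1/2$ put
$$\mathcal U_\eta=\{f+u:|u|_f<\eta\},\qquad \mathcal U=\mathcal U_{1/2}.$$
Every $g\in\mathcal U$ is a density with $f/2\le g\le3f/2$, and it gives the same endpoint $T$. Write $P_g$ for the law of the data when the lifetime density is $g$ and the censoring distribution is $G$.

A rate $\rho_n$ is *attainable at $(f,G)$* if there are $\eta>0$ and estimators $\tilde f_n$, based on the first $n$ observations, such that
$$\|\tilde f_n-g\|=O(\rho_n)\quad P_g\text{-a.s. for every }g\in\mathcal U_\eta .$$
These estimators may depend on $f$, $G$ and the rate.

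Condition (S) holds either for all members of $\mathcal U$ or for none. Indeed, if $g\le2f$ and $2^{d\beta}\ge2$, then (1) shows that $J_j(n)$ for $g$ is at most $J_{j+d}(n)$ for $f$. The roles of $f$ and $g$ can be exchanged, and a shift of $j$ only changes $c$.

We need a discrete form of (1). Let $\mathcal D_j$ be the finite set of cells $I\subset(-\infty,T)$ of level $j$ for which $f_I:=\inf_If\ge h_j^\beta$. Put
$$\theta_I=|I|^{2\beta+1}\,\bar G(\inf I)/f_I,\qquad Q_j(n)=\sum_{I\in\mathcal D_j}e^{-n\theta_I}.$$

**Lemma 7.** *There is an integer $d=d(\beta,L)\ge1$ such that, for all $j$ and $n$,*
$$J_j(n)\le Q_{j+d}(n),\qquad Q_j(n/2)\le J_{j+2}(2n).$$

*Proof.* Choose $d'\ge1$ with $L2^{-d'\beta}\le c_0$. Then choose $d$ with $3\cdot2^{-d}\le c_02^{-d'}$ and $2^{-d\beta}\le c_0$.

Let $x<T$ and $f(x)>h_j^\beta$. Lemma 3, applied to $[x-2h_{j+d'},x]$, gives a cell $I\subset[x-h_j,x]$ of level $j+d$ with $f_I\ge c_0f(x)$. Thus $I\in\mathcal D_{j+d}$ and
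$$\theta_I\le h_j^{2\beta+1}\,\bar G(x-h_j)/f(x).$$
All the points $x$ that lead to a given $I$ lie in an interval of length $h_j$. This proves the first inequality.

For the second, note that on the right half of any $I\in\mathcal D_j$ we have $f>h_{j+2}^\beta$, and the integrand of $J_{j+2}(2n)$ is at least $e^{-n\theta_I/2}$. ∎

The next lemma uses the usual hypercube of perturbations (see [19], Chapter 2), with a separate sample size for each sign. The idea of accumulating errors over tests with increasing sample sizes is found in Duchi and Haque [12], who obtain a necessary series condition for time-uniform estimation of a real parameter.

**Lemma 8.** *Let $g\in\mathcal U$, and let $V_1,\dots,V_r\subset(-\infty,T)$ be disjoint cells on which $g>0$. Let $\psi_i$ vanish outside $V_i$, with $\int\psi_i=0$ and $|\psi_i|\le g/2$. Put*
$$\chi_i=\bar G(\inf V_i)\int_{V_i}\psi_i^2/g .$$
*Let $\xi$ be uniform on $\{-1,1\}^r$, and given $\xi$ let the lifetime density be $g_\xi=g+\sum_i\xi_i\psi_i$. If each $\hat\xi_i$ is a function of the first $n_i$ observations, then*
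$$P\{\hat\xi_i=\xi_i\text{ for all }i\}\le\exp\Big(-\frac14\sum_{i=1}^re^{-8n_i\chi_i}\Big).$$

*Proof.* Put $S_g(z)=\int_z^\infty g$ and $\Psi_i(z)=\int_z^\infty\psi_i$. The function $\Psi_i$ vanishes outside $V_i$. Relative to $P_g$, one observation has density $1+\sum_i\xi_iw_i$, where $w_i=0$ for $z\notin V_i$ and
$$w_i(z,1)=\psi_i(z)/g(z),\qquad w_i(z,0)=\Psi_i(z)/S_g(z)\qquad(z\in V_i).$$
We have $|w_i|\le1/2$, and $E_gw_i=0$ because $g+\psi_i$ is a density. By the Cauchy–Schwarz inequality, $\Psi_i^2\le S_g\int_{V_i}\psi_i^2/g$. Hence
$$E_gw_i^2=\int_{V_i}\bar G\,\psi_i^2/g+\int_{V_i}\Psi_i^2/S_g\,dG\le2\chi_i .$$

Give an observation the label $i$ if $Z\in V_i$, and the label $0$ if it lies in no $V_i$. The probability $\pi_i>0$ of label $i\ge1$ does not depend on $\xi$. Condition on all the labels. The blocks
$$\mathcal B_i=(\xi_i,\ \text{observations with label }i),\qquad i\ge1,$$
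are then independent of one another and of the observations with label $0$. Each $\xi_i$ is still uniform.

The two possible laws of an observation with label $i$ have Hellinger affinity
$$E_g\big(\sqrt{1-w_i^2}\,\big|\,Z\in V_i\big)\ge1-E_g(w_i^2\mid Z\in V_i)\ge e^{-4\chi_i/\pi_i}.$$
Let $\tau_i$ be the number of labels $i$ among the first $n_i$ observations. Let $\Pi_i$ be the larger of the two posterior probabilities of $\xi_i$ given these $\tau_i$ observations. Le Cam's inequality $\int\min(dP,dP')\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$ gives
$$E(\Pi_i\mid\text{labels})\le\varphi_i(\tau_i):=1-\tfrac14e^{-8\tau_i\chi_i/\pi_i}.$$

We claim that
$$P\{\hat\xi=\xi\mid\text{labels}\}\le\prod_{i=1}^r\varphi_i(\tau_i). \tag{9}$$
Assume $n_1\le\dots\le n_r$, keep the labels fixed, and use induction on the number of blocks. Let $\mathcal E=\{\hat\xi_i=\xi_i\text{ for }i<r\}$. The first $n_r$ observations and $\xi_1,\dots,\xi_{r-1}$ determine $\mathcal E$ and $\hat\xi_r$. Given these variables, the probability that $\hat\xi_r=\xi_r$ is at most $\Pi_r$. So the left side of (9) is at most $E\big(\Pi_r\,P(\mathcal E\mid\mathcal B_r)\big)$. Fixing $\mathcal B_r$ leaves the law of the other blocks unchanged. The induction hypothesis therefore gives $P(\mathcal E\mid\mathcal B_r)\le\prod_{i<r}\varphi_i(\tau_i)$, and (9) follows.

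The indicators of the outcomes of independent multinomial trials are negatively associated. For nonnegative increasing functions of disjoint sets of such variables, the mean of the product is at most the product of the means [18]. Hence $E\prod_i\varphi_i(\tau_i)\le\prod_iE\varphi_i(\tau_i)$. Since $E\tau_i=n_i\pi_i$, Jensen's inequality gives $E\varphi_i(\tau_i)\le1-\frac14e^{-8n_i\chi_i}$, which proves the lemma. ∎

**Theorem 2.** *Let $L(f)<\infty$ and let $G$ be arbitrary. A rate $\rho_n$ is attainable at $(f,G)$ if and only if it satisfies (S). If (S) fails, then for every sequence of estimators $\tilde f_n$ there is a dense $G_\delta$ set of densities $g\in\mathcal U$ for which*
$$\limsup_{n\to\infty}\frac{\|\tilde f_n-g\|}{\rho_n}=\infty\qquad P_g\text{-a.s.}$$

*Proof.* Suppose that (S) holds. Use (5) with sample size $n'$ and $A=K(L+1)$, but now keep $k$ exactly when $\int_{I_k}f\ge2a$. Let the true density be $g\in\mathcal U$. A kept inner index is heavy for $g$, and every other inner cell has $g$-mass at most $3a$. Apply to $g$ the assertion of Lemma 6(i) on heavy indices. It shows that a.s., for large $n$, all levels with $N_j\le n'$ are accurate. Steps 1 and 3 of the proof of Theorem 1 give the rate $\rho_n$.

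Now suppose that (S) fails. For integers $s\ge2$, let
$$E_s(g)=\big\{|\tilde f_n(x)-g(x)|>s\rho_n\text{ for some }n\ge s\text{ and some rational }x<T\big\},$$
$$O_s=\{g\in\mathcal U:P_g(E_s(g))>1-1/s\}.$$
The events $E_s(g)$ decrease in $s$. So if $g\in\bigcap_sO_s$, they all have probability one, and the upper limit in the theorem is infinite a.s. By Baire's theorem, it remains to prove that each $O_s$ is open and dense. (For rates at generic functions in the sense of prevalence, see Fraysse [13].)

*Openness.* Let $g\in O_s$. The probability stays above $1-1/s$ when we restrict to a suitable finite set of pairs $(n,x)$ and add a small positive margin to $s\rho_n$. The resulting event depends on finitely many observations, say $n_*$. Their law changes by at most $n_*|g-g'|_f$ in total variation when $g$ is replaced by $g'$. Also $\|g-g'\|\le\|f\|\,|g-g'|_f$. Hence all $g'$ near $g$ belong to $O_s$.

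*Density.* Fix $g\in\mathcal U$ and $0<\kappa\le1/3$. Form $\mathcal D_j$ and $\theta_I$ with $g$ in place of $f$. For $I\in\bigcup_j\mathcal D_j$, put
$$n_I=N\big(\kappa|I|^\beta/(2s)\big),\qquad q_I=e^{-n_I\theta_I/2},$$
and discard the finitely many $I$ with $n_I<s$. Since (S) fails for $g$, Lemma 7 gives $\sum_Iq_I^2=\infty$.

Take $B>4\log s$. For some $r\ge1$ there is a family $\mathcal F$ of $r$ of these cells, all with $q_I\ge B/r$. Otherwise the $r$-th largest $q_I$ in any finite family would be below $B/r$, and $\sum q_I^2$ would converge.

The cells of $\mathcal F$ may be nested, but $r$ of their $2r$ halves are pairwise disjoint. To see this, call a half *free* if it contains no member of $\mathcal F$. Two distinct halves that meet are strictly nested, and the larger contains the parent of the smaller. So the free halves are disjoint. Map every other half to a maximal member of $\mathcal F$ contained in it. This map is injective: if $V\subsetneq V'$ had the same image, the parent of $V$ would contradict its maximality in $V'$. Hence at most $r$ halves are not free.

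Let $V_1,\dots,V_r$ be free halves, with parents $I^{(1)},\dots,I^{(r)}\in\mathcal F$, and put $n_i=n_{I^{(i)}}$. Fix a smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$, $\int\psi=0$ and $\psi(1/4)=1$. Set
$$\psi_i(x)=\kappa\,|I^{(i)}|^\beta\,\psi\Big(\frac{x-\inf V_i}{|V_i|}\Big),\qquad x_i=\inf V_i+|V_i|/4 .$$
Then $|\psi_i|\le\kappa g\le2\kappa f$. Each $L(\psi_i)$ is at most a fixed multiple of $\kappa$, and a given pair of points meets at most two of the supports. Thus $|g_\xi-g|_f\le C(\beta,\psi)\kappa$ for all $\xi$. Moreover
$$8\chi_i\le4\kappa^2\theta_{I^{(i)}}\le\theta_{I^{(i)}}/2 .$$

Let $\hat\xi_i=1$ if $\tilde f_{n_i}(x_i)\ge g(x_i)$, and $\hat\xi_i=-1$ otherwise. If $\hat\xi_i\ne\xi_i$, then
$$|\tilde f_{n_i}(x_i)-g_\xi(x_i)|\ge\kappa|I^{(i)}|^\beta>s\rho_{n_i}.$$
By Lemma 8, all the signs are correct with probability at most $e^{-B/4}<1/s$. For small $\kappa$ every $g_\xi$ lies in $\mathcal U$, so some $g_\xi$ lies in $O_s$. Letting $\kappa\to0$ shows that $O_s$ is dense. ∎

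## §4. Exact Rates

Call a rate $\rho_n$ *exact* at $(f,G)$ if it is attainable and no rate $\rho_n'=o(\rho_n)$ is attainable.

A rate is exact whenever the series in (S) converges for one constant and diverges for another constant $c'$. Indeed, let $\rho_n'=o(\rho_n)$, and define $N'$ from $\rho'$ as $N$ was defined from $\rho$. For each $c>0$ we have $N'(c\varepsilon)\le N(c'\varepsilon)$ for small $\varepsilon$. So $\rho_n'$ fails (S), and Theorem 2 applies.

**Theorem 3.** *Let $L(f)<\infty$ and let $G$ be arbitrary. Then*
$$r_n=\min\{h_j^\beta:\ j\ge0,\ j^2J_j(n)\le1\}$$
*is an exact rate at $(f,G)$. Under (C1) or (C2), $\|\hat f_n-f\|=O(r_n)$ a.s.*

*Proof.* The monotonicity properties of (1) show that $r_n$ is a rate. They also show that $N_j^*:=N(h_j^\beta)$ is the least $n$ with $j^2J_j(n)\le1$. Hence the series converges for $c=1$.

For large $j$, put $n=N_j^*-1\ge1$. Then $2n\ge N_j^*$, and Lemma 7 gives
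$$J_{j+d+2}(N_j^*)\ge J_{j+d+2}(2n)\ge Q_{j+d}(n/2)\ge Q_{j+d}(n)^{1/2}\ge J_j(n)^{1/2}>1/j .$$
So the series diverges for $c=2^{(d+2)\beta}$. The last assertion follows from Theorem 1. ∎

**Corollary 1.** *Let $L(f)<\infty$. The rate $(\log n/n)^{\beta/(2\beta+1)}$ is attainable at $(f,G)$ if and only if*
$$\sup_{x<T}f(x)/\bar G(x)<\infty .$$
*In that case the rate is exact, and $\hat f_n$ has it almost surely.*

*Proof.* At $n=N(ch_j^\beta)$ we have $nh_j^{2\beta+1}\sim\lambda j$, where $\lambda=c^{-2-1/\beta}(2\beta+1)\log2$. If $f\le B_0\bar G$, then
$$J_j(n)\le2^{j(\beta+1)}\exp\big(-(1+o(1))\lambda j/B_0\big),$$
which is summable for small $c$.

Now let $x_1<T$ and $f(x_1)>0$. Integrate over a short interval $W$ just to the right of $x_1$, on which $f\ge f(x_1)/2$. For large $j$,
$$J_j(n)\ge2^j|W|\exp\big(-3\lambda j\,\bar G(x_1)/f(x_1)\big).$$
The series therefore diverges for large $c$. If $f/\bar G$ is unbounded, a suitable choice of $x_1$ shows that it diverges for every $c$. Theorems 1 and 2 complete the proof. ∎

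**Remark.** Under the assumptions of [1], choose $\varepsilon>0$ small and censor the data once more at $b=T^*+\varepsilon<T$. The new endpoint is $b$, and (C1) holds. Corollary 1 with $\beta=2$ then gives the rate $(\log n/n)^{2/5}$ on $(-\infty,T^*]$. The assumption in [1] that $G$ has a bounded density is not needed.

**Corollary 2.** *Let $L(f)<\infty$. In each of the following cases the stated rate is exact, and $\hat f_n$ has it almost surely.*

(a) *If $T<\infty$, $f(T-)>0$ and $\bar G(x)\asymp(T-x)^\gamma$ as $x\uparrow T$, with $\gamma>0$, the rate is*
$$\Big(\frac{\log\log n}{n}\Big)^{\beta/(2\beta+1+\gamma)}.$$

(b) *If $f(x)\sim be^{-\lambda x}$ and $\bar G(x)\asymp e^{-\vartheta\lambda x}$ as $x\to\infty$, with $b,\lambda>0$ and $\vartheta>1$, the rate on the whole line is*
$$\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+\beta\vartheta+1)}.$$

*Proof.* Condition (C2) holds in both cases. It suffices to show that the series converges for small $c$ and diverges for large $c$. Write $h=h_j$ with $j$ large, and let $C,C'$ denote constants independent of $j$ and $n$.

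(a) Put $z=nh^{2\beta+1+\gamma}$ and suppose that $z\ge1$. The interval $(T-h,T)$ alone gives $J_j(n)\ge e^{-Cz}$. On the other hand, $f$ is bounded and $\bar G(x-h)\ge C^{-1}\min(1,T-x+h)^\gamma$ for $x<T$. Hence
$$J_j(n)\le\int_1^\infty e^{-zy^\gamma/C}\,dy+h^{-\beta-1}e^{-zh^{-\gamma}/C}\le C'e^{-z/C},$$
where the last step uses $zt\ge z+t-1$ for $z,t\ge1$. At $n=N(ch^\beta)$ we have $z\sim c^{-(2\beta+1+\gamma)/\beta}\log j$. Both assertions about the series follow.

(b) Put $z=nh^{\beta+\beta\vartheta+1}$. Since $\bar G\ge f^\vartheta/C$ everywhere, $J_j(n)\le h^{-\beta-1}e^{-z/C}$. In the right tail there is an interval of length $1$ on which $f(x)>h^\beta$ and $\bar G(x-h)\le Ch^{\beta\vartheta}$. This gives $J_j(n)\ge h^{-1}e^{-Cz}$. At $n=N(ch^\beta)$,
$$z\sim c^{-(\beta+\beta\vartheta+1)/\beta}\,(\beta+\beta\vartheta+1)\,j\log2,$$
and both assertions follow again. ∎
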